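# A SHORT PROOF OF THE ERROR ESTIMATE FOR EULER–NEWTON CONTINUATION OF STRONGLY REGULAR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz continuous solution trajectory of a finite-dimensional parametric variational inequality is considered. Its points are assumed to be strongly regular, and the defining function is assumed to have a Lipschitz continuous derivative near its graph. A short, self-contained proof is given of the theorem of Dontchev, Krastanov, Rockafellar, and Veliov that, for small step sizes $h$, Euler–Newton continuation has locally unique iterates and tracks the trajectory with grid error $O(h^4)$. The proof applies the contraction mapping principle once and needs neither a perturbation theorem nor uniform strong regularity. Lipschitz continuity of the parameter derivative in the parameter, which the original proof uses but does not list as an assumption, is shown to be indispensable. A sharp estimate is given for the case when it is dropped.

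**Key words.** variational inequality, strong regularity, path-following, Euler–Newton continuation, error estimate

**AMS subject classifications.** Primary, 49J53; Secondary, 49K40, 65H20

## 1. Introduction.

A classical way to follow a curve of regular solutions of a smooth equation $f(t,u)=0$ is to alternate an Euler prediction with a Newton correction. Dontchev, Krastanov, Rockafellar, and Veliov [4] carried this procedure over to the variational inequality

$$f(t,u)+N_C(u)\ni 0,\qquad t\in[0,1].\tag{1.1}$$

Here $f:\mathbb R\times\mathbb R^n\to\mathbb R^n$, and $N_C(u)$ is the normal cone at $u$ to a nonempty closed convex set $C\subset\mathbb R^n$, taken to be empty for $u\notin C$. A *solution trajectory* is a function $\bar u$ on $[0,1]$ whose value $\bar u(t)$ solves (1.1) for each $t$. With $h=1/N$, $t_i=ih$, and $u_0=\bar u(0)$, their method reads

$$\begin{cases} f(t_i,u_i)+h\nabla_t f(t_i,u_i)+\nabla_u f(t_i,u_i)(v_{i+1}-u_i)+N_C(v_{i+1})\ni0,\\ f(t_{i+1},v_{i+1})+\nabla_u f(t_{i+1},v_{i+1})(u_{i+1}-v_{i+1})+N_C(u_{i+1})\ni0.\end{cases}\tag{1.2}$$

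Our standing assumptions are as follows. The function $\bar u$ is a solution trajectory with Lipschitz constant $L$. The function $f$ is continuously differentiable on an open set $\Omega$ containing the graph $\Gamma$ of $\bar u$. Every point of $\Gamma$ is strongly regular, in the sense recalled in section 2.

In this paper we give a short proof of the main result of [4], Theorem 4.1 there. If $\nabla f$ is locally Lipschitz continuous on $\Omega$ and $h$ is small, then (1.2) has unique iterates $v_i,u_i$ in a fixed tube around $\bar u$, and

$$\max_{0\le i\le N}\|u_i-\bar u(t_i)\|=O(h^4).\tag{1.3}$$

Unlike [4], we assume nothing about solutions outside $\Gamma$.

This formulation spells out two things that appear in the proof in [4] but not in the statement. First, the estimate of the Euler residual there uses Lipschitz continuity of $\nabla_t f$ in $t$, whereas the only second derivatives assumed are $\nabla^2_{tu}f$ and $\nabla^2_{uu}f$. Second, the predictor $v_i$, and not only $u_i$, is sought near $\bar u(t_i)$. Section 5 shows that the theorem is false if either provision is omitted. It also gives the sharp error bound under the smoothness assumptions as printed in [4].

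The original argument has three layers. It begins with a perturbation theorem having explicit radii [4, Theorem 2.4]. A covering argument based on that theorem makes strong regularity uniform along the trajectory [4, Theorem 3.2]. The perturbation theorem is then applied twice more, with separate estimates for the predictor and the corrector. Uniform regularity also underlies the treatment in the book [6, section 6G] and the work on differential generalized equations in [1, 2]. For path-following under other regularity assumptions, see [3, 10].

We replace these layers by one lemma, proved in section 3. Both lines of (1.2) are instances of the same linearized problem, and the lemma bounds the error of its solution by a Taylor remainder. We prove the lemma by contradiction on balls shrinking to a point of $\Gamma$. The local inverse at that one point then represents both the iterate and the exact solution. Regularity therefore never has to be transferred from one point to another, and no radii have to be matched. In section 4, two uses of the lemma turn a distance $O(h)$ into $O(h^2)$ and then into $O(h^4)$. The description of the whole solution set in [4, Theorem 3.2] is neither used nor reproved.

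The ingredients have precedents. The fixed point reformulation is Robinson's [9]. Newton's method for strongly regular generalized equations goes back to Josephy [7], and its dependence on a parameter is studied in [5]. Viewing the predictor as a Newton step is familiar in real-time optimization as parameter embedding; see [11, section 1.3]. Mehrabinezhad, Pini, and Uderzo [8, Theorem 4.8] argued by contradiction on shrinking balls to obtain uniform strong regularity when the parameter enters additively. Our contribution is to apply such an argument directly to the step of the method, which makes the intermediate theorems unnecessary.

## 2. Background on linearization and strong regularity.

We give $\mathbb R^{1+n}$ the norm $\|(t,u)\|=|t|+\|u\|$ and write $\mathbb B_r(x)$ for closed balls. Since $\Gamma$ is compact, we can fix $\delta>0$ such that the compact set $W=\bigcup_{p\in\Gamma}\mathbb B_\delta(p)$ lies in $\Omega$.

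For $z\in\Omega$, let

$$f_z(q)=f(z)+\nabla f(z)(q-z),\qquad q\in\mathbb R^{1+n},$$

be the linearization of $f$ in *both* variables. For $p\in\Gamma$ and $z\in\mathbb B_\delta(p)$ its remainder is

$$f(p)-f_z(p)=\int_0^1\big[\nabla f(z+\theta(p-z))-\nabla f(z)\big](p-z)\,d\theta.\tag{2.1}$$

The following notion is due to Robinson [9].

DEFINITION 2.1. *Let $p=(t,x)$, where $x$ solves* (1.1) *at $t$, and put $G_p(u)=f_p(t,u)+N_C(u)$. The point $p$ is strongly regular if there are neighborhoods $U$ of $x$ and $V$ of $0$ and a Lipschitz continuous function $\sigma:V\to U$ such that*

$$y\in G_p(u)\iff u=\sigma(y)\qquad\text{for all }u\in U,\ y\in V.\tag{2.2}$$

Beyond calculus we use only the contraction mapping principle: a mapping of a closed ball of $\mathbb R^n$ into itself with Lipschitz constant less than one has exactly one fixed point.

## 3. Solvability of the linearized problem.

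LEMMA 3.1. *Under the standing assumptions, every sufficiently small $\beta\in(0,\delta]$ has the following property. For each $p=(t,x)\in\Gamma$ and each $z\in\mathbb B_\beta(p)$, the inclusion*

$$f_z(t,u)+N_C(u)\ni0\tag{3.1}$$

*has exactly one solution $u$ in $\mathbb B_\beta(x)$, and this solution satisfies*

$$\|u-x\|\le\beta^{-1}\|f(p)-f_z(p)\|.\tag{3.2}$$

*Proof.* Otherwise the conclusion fails for some $\beta_k\to0$, $p_k=(t_k,x_k)\in\Gamma$, and $z_k\in\mathbb B_{\beta_k}(p_k)$. After passing to a subsequence, $p_k$ and $z_k$ converge to a point $p=(t,x)\in\Gamma$. Take $U$, $V$, and $\sigma$ for this $p$, and let $\kappa$ be a Lipschitz constant of $\sigma$. Set

$$B_k=\mathbb B_{\beta_k}(x_k),\qquad g_k(u)=f_p(t,u)-f_{z_k}(t_k,u),\qquad r_k=f(p_k)-f_{z_k}(p_k).$$

Since $f$ is continuously differentiable, the coefficients of the affine functions $g_k$ tend to zero, and (2.1) gives $\|r_k\|=o(\beta_k)$. Thus, for large $k$, we have $B_k\subset U$, $g_k(B_k)\subset V$, and $g_k(x_k)-r_k\in V$, and $\Phi_k=\sigma\circ g_k$ has Lipschitz constant $1/2$ on $B_k$.

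The inclusion $f_{z_k}(t_k,u)+N_C(u)\ni0$ says that $g_k(u)\in G_p(u)$. By (2.2), its solutions in $B_k$ are exactly the fixed points of $\Phi_k$. Likewise, $f(p_k)+N_C(x_k)\ni0$ says that $g_k(x_k)-r_k\in G_p(x_k)$, so $x_k=\sigma(g_k(x_k)-r_k)$. Hence, for $u\in B_k$,

$$\|\Phi_k(u)-x_k\|\le\|\Phi_k(u)-\Phi_k(x_k)\|+\|\Phi_k(x_k)-x_k\|\le\tfrac12\|u-x_k\|+\kappa\|r_k\|.\tag{3.3}$$

For large $k$ the right side is at most $\beta_k$. Then $\Phi_k$ maps $B_k$ into itself and has exactly one fixed point $u$ there. By (3.3), $\|u-x_k\|\le2\kappa\|r_k\|$, and $2\kappa\le\beta_k^{-1}$ for large $k$. So the conclusion holds for large $k$, a contradiction. ∎

## 4. Euler–Newton continuation.

THEOREM 4.1. *In addition to the standing assumptions, let $\nabla f$ be locally Lipschitz continuous on $\Omega$, and let $u_0=\bar u(0)$. Then there are $c,\beta>0$ and $N_0$ such that, for every $N\ge N_0$, exactly one sequence $\{(v_i,u_i)\}_{i=1}^N$ satisfies* (1.2) *with $v_i,u_i\in\mathbb B_\beta(\bar u(t_i))$ for $i=1,\dots,N$. For this sequence,*

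$$\max_{0\le i\le N}\|u_i-\bar u(t_i)\|\le ch^4.\tag{4.1}$$

*Proof.* Fix $\beta$ as in Lemma 3.1. Let $K>0$ be a Lipschitz constant of $\nabla f$ on the compact set $W$, and put $M=K/\beta$. By (2.1) and (3.2), the solution in the lemma satisfies

$$\|u-x\|\le M\|z-p\|^2.\tag{4.2}$$

Let $c=M^3(L+2)^4$, and take $N_0$ so large that $(L+2)h\le\beta$ and $ch^4\le h$ for $N\ge N_0$.

Suppose that $i<N$ and $\|u_i-\bar u(t_i)\|\le h$, as is true for $i=0$. Put $p=(t_{i+1},\bar u(t_{i+1}))$.

The predictor is (3.1) with $z=(t_i,u_i)$, and $\|z-p\|\le h+h+Lh\le\beta$. It therefore has exactly one solution $v_{i+1}$ in $\mathbb B_\beta(\bar u(t_{i+1}))$.

The corrector is (3.1) with $z=(t_{i+1},v_{i+1})\in\mathbb B_\beta(p)$. It therefore has exactly one solution $u_{i+1}$ in $\mathbb B_\beta(\bar u(t_{i+1}))$.

Using (4.2) twice, we get

$$\|u_{i+1}-\bar u(t_{i+1})\|\le M\|v_{i+1}-\bar u(t_{i+1})\|^2\le M\big(M(L+2)^2h^2\big)^2=ch^4\le h.$$

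Existence, uniqueness, and (4.1) follow by induction. ∎

The proof also covers two extensions noted in [4]. No property of $N_C$ was used, so it can be replaced by any mapping $F:\mathbb R^n\rightrightarrows\mathbb R^n$. With $m$ corrector steps, using (4.2) $m+1$ times gives, for small $h$, the error bound $M^{-1}\big(M(L+2)h\big)^{2^{m+1}}$.

## 5. Examining the assumptions.

This section is not needed for Theorem 4.1. It justifies the two provisions made in the introduction. We first determine what holds under the smoothness assumptions as printed in [4]. Define

$$\omega(h)=\sup\big\{\|\nabla_tf(t,w)-\nabla_tf(s,w)\| : (t,w),(s,w)\in W,\ |t-s|\le h\big\}.$$

By uniform continuity, $\omega(h)\to0$ as $h\to0$.

THEOREM 5.1. *In addition to the standing assumptions, let $\nabla^2_{tu}f$ and $\nabla^2_{uu}f$ exist and be continuous on $\Omega$, and let $u_0=\bar u(0)$. Then the conclusion of Theorem* 4.1 *holds with $ch^2(h+\omega(h))^2$ in place of $ch^4$.*

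*Proof.* Now $\nabla_uf$ is continuously differentiable, so it has a Lipschitz constant $K>0$ on $W$. For $p=(t,x)\in\Gamma$ and $z=(s,w)\in\mathbb B_\delta(p)$, write

$$f(p)-f_z(p)=\big[f(t,x)-f(t,w)-\nabla_uf(z)(x-w)\big]+\big[f(t,w)-f(s,w)-\nabla_tf(z)(t-s)\big].$$

The segments joining $(t,w)$ to $p$ and to $z$ lie in $\mathbb B_\delta(p)$. Integrating along them gives

$$\|f(p)-f_z(p)\|\le K\|z-p\|^2+|t-s|\,\omega(|t-s|).$$

Insert this bound in (3.2) and repeat the induction of section 4. The predictor has $|t-s|=h$, so its error is at most

$$e_h=\beta^{-1}\big(K(L+2)^2h^2+h\omega(h)\big).$$

The corrector has $s=t$, so its error is at most $K\beta^{-1}e_h^2\le ch^2(h+\omega(h))^2$, with $c$ independent of $h$. This is at most $h$ for small $h$, which closes the induction. ∎

When $\omega(h)=O(h)$ we recover (1.3). The first example shows that (1.3) can otherwise fail, and that the order in Theorem 5.1 is attained for every Hölder exponent below one.

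*Example* 1. Let $C=\mathbb R$, $0<\gamma<1$, and

$$f(t,u)=e^u-1-|t|^{1+\gamma}.$$

The only solution is $\bar u(t)=\ln(1+t^{1+\gamma})$. Its points are strongly regular because $\nabla_uf=e^u\ne0$, and all the assumptions listed in [4] hold. From $u_0=0$ the method gives $v_1=0$ and $u_1=h^{1+\gamma}$. Hence

$$u_1-\bar u(h)=h^{1+\gamma}-\ln(1+h^{1+\gamma})\sim\tfrac12h^{2+2\gamma},$$

which is not $O(h^4)$. Since $\omega(h)$ is of order $h^\gamma$, this matches the bound in Theorem 5.1.

The second example shows that uniqueness can fail when only the $u_i$ are confined to the tube.

*Example* 2. Let $C=[0,\infty)$ and $f(t,u)=1+t-u+u^2$. As $f>0$ for $t\in[0,1]$, the only solution is $\bar u\equiv0$. Its points are strongly regular, with $\sigma\equiv0$ and $U=V=[-1/3,1/3]$. For $z=(s,w)$ we have

$$f_z(t,u)=1+t-w^2+(2w-1)u.$$

Thus (1.2) is satisfied by the zero sequence and also by

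$$v_1=1+h,\qquad u_1=\frac{h(1+h)}{1+2h},\qquad v_i=u_i=0\quad(i\ge2).$$

Given any $\beta>0$, both sequences have all $u_i\in\mathbb B_\beta(0)$ once $h\le\beta$. The second has error greater than $h/2$.
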